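# Beating the Factor Two for the Acyclic Subgraph Polytope Requires Polynomially Large Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation of the acyclic subgraph polytope on $n$ vertices given by *all* of its valid inequalities with coefficients in $\{0,1,\dots,M\}$. For $M=1$ these are the rank inequalities, which include the dicycle, fence, Möbius ladder and Paley inequalities and solve every unweighted instance exactly. We prove that the integrality gap of this relaxation nevertheless tends to 2, which is the gap of the trivial relaxation. More precisely, the gap tends to 2 if and only if $M=n^{o(1)}$. It tends to 1 if $M/n\to\infty$, and it is at least $15/14-o(1)$ if $M=o(n)$. The main step is the construction of a digraph in which every subgraph is almost acyclic, although for suitable arc weights no acyclic subgraph has much more than half of the total weight. The lower bounds concern the acyclic subgraph polytope; we do not prove them in the presence of the equations of the linear ordering polytope.

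## 1 Introduction

In the *acyclic subgraph problem*, the arcs of a complete digraph on $n$ vertices carry nonnegative weights, and one seeks an acyclic arc set of maximum weight. The convex hull of the incidence vectors of acyclic arc sets is the *acyclic subgraph polytope* $P_{AC}$ [GJR85]. A linear ordering or its reverse always collects half of the weight, so even the trivial relaxation $\{x\ge 0: x_{uv}+x_{vu}\le 1\}$ overestimates the optimum by a factor of at most 2. This paper asks which valid inequalities must be added to replace 2 by a smaller constant.

Goemans and Hall [GH96] measured valid inequalities by their *strength* relative to the trivial relaxation. The known classes that they evaluated have strength at most $55/36$, whereas the strongest facets have strength $2-o(1)$. They therefore proposed inequalities supported on Paley tournaments, whose strength tends to 2. Like most of the classical inequalities, these are *rank* inequalities, meaning that their coefficients are 0 or 1. Goemans and Hall also pointed out that strength depends on the benchmark, and asked whether the gap remains close to 2 once the dicycle inequalities are imposed.

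Newman and Vempala [NV01] showed that it does, even with the fence inequalities added. Charikar, Makarychev and Makarychev [CMM09] proved a gap close to 2 for polynomially many rounds of the Sherali–Adams hierarchy. Guruswami, Manokaran and Raghavendra [GMR08] showed that every constant ratio below 2 is Unique-Games-hard.

These results leave open what the rank inequalities achieve together. No unweighted instance can exhibit a gap, because its objective function is itself the left-hand side of a rank inequality. For the same reason it is NP-hard to optimize over all rank inequalities, so hardness of approximation does not limit their quality.

We show that all rank inequalities together still leave a gap of $2-o(1)$, and we determine how large the coefficients must be for this to change. Let $t_M(n)$ be the integrality gap of the relaxation consisting of all valid inequalities with coefficients in $\{0,\dots,M\}$. Table 1 summarizes the results.

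| Coefficient bound | Gap $t_M(n)$ for large $n$ | Reference |
|---|---|---|
| $M=n^{o(1)}$, in particular $M=1$ | $2-o(1)$ | Corollary 2 |
| $M\ge n^{\alpha}$, with $0<\alpha\le1$ fixed | $\le 2-\alpha^2/200$ | Theorem 8 |
| $M=o(n)$ | $\ge 15/14-o(1)$ | Theorem 9 |
| $M/n\to\infty$ | $1+o(1)$ | Theorem 8 |

**Table 1.** The gap left by all valid inequalities for $P_{AC}$ with coefficients in $\{0,\dots,M\}$.

Thus no collection of tournament inequalities, Möbius ladders or other rank inequalities brings the gap down to a constant below 2. After all of them have been imposed, $P_{AC}$ still has facets of strength $2-o(1)$.

The closest earlier result concerns stable sets. Dvořák, Ossona de Mendez and Wu [DOW20] constructed graphs with bounded Hall ratio and unbounded fractional chromatic number, so that the rank inequalities of the stable set polytope leave an unbounded gap; see also [BL+22, St24]. From this line of work we borrow random graphs whose layers have very different sizes. These go back to Pyber, Rödl and Szemerédi [PRS95], and we use them in a form close to that of [JSS24, St24].

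For stable sets, one can discard the vertices of the small layers of a subgraph, and one can afford to lose a constant factor. Here the arcs meeting the small layers may carry most of the weight, and almost all of them must be kept. We therefore need a layered digraph that is nearly acyclic across every layer but far from acyclic as a whole.

The paper is organized as follows. Section 2 states the main theorem and derives its polyhedral consequence. Section 3 constructs the layered digraph, and Section 4 blows it up to prove the theorem. Section 5 treats larger coefficients. Section 6 considers stronger relaxations.

## 2 Strength Relative to Bounded Coefficients

Vectors are indexed by the arcs of the complete digraph. An arc $(u,v)$ is *forward* in a linear ordering if $u$ precedes $v$. For $a\ge0$, let $|a|$ be the sum of the entries of $a$, and let $\mathrm{opt}(a)$ be the largest weight of the forward arcs of an ordering. Thus $\mathrm{opt}(a)=\max\{ax:x\in P_{AC}\}$. The *spread* of $a\ne 0$ is the ratio of its largest entry to its smallest nonzero entry.

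Following [GH96], the gap of a relaxation $Q\supseteq P_{AC}$ is

$$t(Q,P_{AC})=\sup_{w\ge0,\ w\ne0}\frac{\max\{wx:x\in Q\}}{\mathrm{opt}(w)},$$

and the strength of an inequality $ax\le b$ relative to $Q$ is $\max\{ax:x\in Q\}/b$. For $Q$ of anti-blocking type, the gap equals the largest strength of a facet of $P_{AC}$ relative to $Q$ [GH96, Th. 2].

Since $P_{AC}$ is itself of anti-blocking type, negative coefficients in a valid inequality can be replaced by zeros. We therefore define

$$P_M=\{x\ge0:\ ax\le \mathrm{opt}(a)\text{ for all }a\text{ with entries in }\{0,\dots,M\}\}$$

and $t_M(n)=t(P_M,P_{AC})$. Every $x\in P_M$ has entries at most 1, so $1\le t_M(n)\le2$.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $n$, some digraph $D=(V,A)$ on $n$ vertices has the following properties.*

*(a) Some nonzero $w\ge0$ supported on $A$ satisfies $\mathrm{opt}(w)\le(\frac12+\varepsilon)|w|$.*

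*(b) Let $a\ge0$ be supported on $A$. If the spread of $a$ is at most $n^c$, or if the support of $a$ meets at most $n^{1-\varepsilon}$ vertices, then $\mathrm{opt}(a)\ge(1-\varepsilon)|a|$.*

In particular, every subgraph of $D$ becomes acyclic after deleting an $\varepsilon$ fraction of its arcs. The assertion about small supports is of the kind proved in [NV01, CMM09]. The assertion about the spread is the main point.

**Corollary 2.** *With $\varepsilon$, $c$ and $n$ as in Theorem 1, let $Q$ be defined by $x\ge0$ and all inequalities $ax\le\mathrm{opt}(a)$, $a\ge 0$, that have spread at most $n^c$ or whose support meets at most $n^{1-\varepsilon}$ vertices. Then some facet of $P_{AC}$ has strength at least $2-6\varepsilon$ relative to $Q$. In particular, $t_M(n)\to2$ whenever $M=n^{o(1)}$.*

*Proof.* Let $x=(1-\varepsilon)\chi^A$, where $\chi^A$ is the incidence vector of $A$. Take an inequality defining $Q$, and let $a'$ be the restriction of $a$ to $A$. By (b),

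$$ax=(1-\varepsilon)|a'|\le\mathrm{opt}(a')\le\mathrm{opt}(a).$$

Hence $x\in Q$, and (a) gives $t(Q,P_{AC})\ge(1-\varepsilon)/(\frac12+\varepsilon)\ge2-6\varepsilon$. Finally, $Q\subseteq P_M$ whenever $M\le n^c$. ∎

## 3 A Layered Template

This section constructs a weighted digraph whose size depends only on an error parameter. For each layer $l$, it has a random ranking with ties that almost always orders an arc meeting or passing over layer $l$ correctly. The same ranking almost always ties the ends of an arc lying beyond layer $l$.

**Proposition 3.** *For every $\delta\in(0,1/4]$ there are a digraph $H=(U,B)$, a partition of $U$ into layers $U_1,\dots,U_k$, positive arc weights $\omega$ with $|\omega|=1$, and functions $\varphi_{l,r}:U\to\mathbb Z$ for $1\le l\le k$ and $1\le r\le R$, such that the following hold.*

*(a) $\mathrm{opt}(\omega)\le\frac12+2\delta$.*

*(b) Every arc $(s,s')\in B$ joins two layers $U_i$ and $U_j$ with $i<j$, in one direction or the other. For every $l\le j$, at least $(1-3\delta)R$ values of $r$ satisfy*

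$$\varphi_{l,r}(s)=\varphi_{l,r}(s')\ \text{ if } l<i,\qquad \varphi_{l,r}(s)<\varphi_{l,r}(s')\ \text{ if } i\le l\le j. \tag{1}$$

The use of a lexicographic instance, and of noise to reduce orderings to a bounded number of parts, follows [GMR08]. Weights decaying like the reciprocal of a distance appear in the example of [CMM07] that separates orderings from cuts. Here they are placed on pairs of layers.

### 3.1 Analytic Preliminaries

Give $\{0,1\}^m$ the uniform probability measure, and let $N$ be the Markov operator that flips each bit independently with probability $\eta\le1/2$. The two-function hypercontractive inequality ([Bo70]; see [OD14, Ch. 9–10]) states that

$$\langle f,Nf'\rangle\le\|f\|_{2-2\eta}\,\|f'\|_{2-2\eta}. \tag{2}$$

We also use Hilbert's inequality [HLP52, Ch. IX]: for nonnegative sequences $(u_i)$ and $(v_j)$,

$$\sum_{i,j\ge0}\frac{u_iv_j}{i+j+1}\le\pi\Big(\sum_i u_i^2\Big)^{1/2}\Big(\sum_j v_j^2\Big)^{1/2}. \tag{3}$$

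### 3.2 Construction

Choose the parameters in the following order:

- $q=2^h\ge1/\delta$, and $\eta=\delta/h$;
- a power of two $T$ with $2T^{-\eta}\le\delta$;
- an integer $k\ge3$ with $2\pi T/(\ln k-1)\le\delta$;
- an integer $R$ with $ke^{-2\delta^2R}\le\delta$.

A *type* is an array $y=(y_{l,r})$ of $k$ blocks, each consisting of $R$ entries from $\{0,\dots,q-1\}$. Writing the entries in binary identifies the set $\Omega$ of types with $\{0,1\}^{hRk}$. Since $k>T$, the number $T$ divides $|\Omega|$. Put $U_i=\{i\}\times\Omega$ and $\varphi_{l,r}(i,y)=y_{l,r}$.

For $i<j$, let $K_{ij}$ be the Markov operator that turns a type $y$ into a type $z$ in two steps.

1. Keep the blocks $l<i$. Add 1 modulo $q$ to every entry of the blocks $i\le l\le j$. Replace the blocks $l>j$ by independent uniform blocks.
2. Flip every bit independently with probability $\eta$.

A *random arc* is generated as follows. Choose $i<j$ with probability $1/(Z(j-i))$, where

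$$Z=\sum_{1\le i<j\le k}\frac1{j-i}\ge k(\ln k-1).$$

Choose $y$ uniformly, and obtain $z$ from $y$ by $K_{ij}$. With equal probability, output the arc from $(i,y)$ to $(j,z)$ or the arc from $(j,y)$ to $(i,z)$.

### 3.3 Orderings of the Template

**Lemma 4.** *In every linear ordering of $U$, the random arc is forward with probability at most $\frac12+\delta$.*

*Proof.* Fix an ordering. Cut each layer into $T$ *parts* of equal size that are consecutive in the ordering induced on that layer. We regard the parts as subsets of $\Omega$ of measure $1/T$.

Condition on the layers $i<j$ of the random arc, and write $K=K_{ij}$. Let $\gamma_{ij}$ be the conditional probability that the arc is forward, minus the conditional probability that it is backward. Put $\mu(S,S')=\langle 1_S,K1_{S'}\rangle$. For a part $S$ of $U_i$ and a part $S'$ of $U_j$, the arc goes from $S$ to $S'$ with probability $\frac12\mu(S,S')$, and from $S'$ to $S$ with probability $\frac12\mu(S',S)$.

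The *span* of a part is the interval of the ordering from its first vertex to its last. We first consider pairs $S,S'$ whose spans intersect. One of the two spans then contains the first vertex of the other. Spans within a layer are disjoint, so there are at most $2T$ such pairs.

We have $K=LN$, where $L$ is the operator of Step 1. Since $L$ is doubly stochastic, its adjoint is a contraction in every $L^p$ norm. By (2),

$$\mu(S,S')=\langle L^*1_S,N1_{S'}\rangle\le T^{-1/(1-\eta)}\le T^{-1-\eta},$$

and the same holds for $\mu(S',S)$. These pairs therefore contribute at most $2T^{-\eta}\le\delta$ to $\gamma_{ij}$.

If the spans are disjoint, one part lies entirely before the other. The pair then contributes at most $\frac12|\mu(S,S')-\mu(S',S)|$. To bound this, let $J$ denote averaging over a single block, and define

$$\Pi_0=J^{\otimes k},\qquad \Pi_l=I^{\otimes(l-1)}\otimes(I-J)\otimes J^{\otimes(k-l)}\quad(1\le l\le k).$$

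These are mutually orthogonal projections with sum $I$. The operator $K$ is a tensor product of doubly stochastic operators $K^{(1)},\dots,K^{(k)}$, and $K^{(l)}J=JK^{(l)}=J$. Hence $K$ commutes with every $\Pi_l$.

For $l>j$ we have $K^{(l)}=J$, so $K\Pi_l=0$. For $l<i$ the first $l$ factors of $K$ consist of noise only, so $K\Pi_l$ is self-adjoint. Only the terms $i\le l\le j$ survive in the difference. As $K$ is a contraction,

$$\tfrac12|\mu(S,S')-\mu(S',S)|\le\sum_{l=i}^j\|\Pi_l1_S\|_2\,\|\Pi_l1_{S'}\|_2 .$$

Let $\sigma_{il}=\sum_S\|\Pi_l1_S\|_2$, where $S$ runs over the parts of $U_i$. We have shown that

$$\gamma_{ij}\le\delta+\sum_{l=i}^j\sigma_{il}\sigma_{jl}.$$

Moreover, the Cauchy–Schwarz inequality gives $\sum_l\sigma_{il}^2\le T\sum_S\|1_S\|_2^2=T$.

Now fix $l$. For $i\le l\le j$ with $i<j$, we have $1/(j-i)\le2/((l-i)+(j-l)+1)$. Thus (3) gives

$$\sum_{i\le l\le j,\ i<j}\frac{\sigma_{il}\sigma_{jl}}{j-i}\le2\pi\sum_{i=1}^k\sigma_{il}^2 .$$

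Summing over $l$, we obtain

$$\frac1Z\sum_{i<j}\frac{\gamma_{ij}}{j-i}\le\delta+\frac{2\pi kT}{Z}\le2\delta .$$

The left-hand side is twice the probability of a forward arc, minus one. ∎

*Proof of Proposition 3.* Call an arc *good* if it satisfies (b). Condition on the layers $i<j$ of the random arc, and fix $l\le j$. Condition (1) can fail for $r$ only if $y_{l,r}=q-1$ or one of the $h$ bits of that entry is flipped. This has probability at most $1/q+h\eta\le2\delta$, independently for different $r$. By Hoeffding's inequality and a union bound over $l$, the random arc fails to be good with probability at most $ke^{-2\delta^2R}\le\delta$.

Let $\omega$ be the distribution of the random arc conditioned on being good, and let $B$ be its support. By Lemma 4, $\mathrm{opt}(\omega)\le(\frac12+\delta)/(1-\delta)\le\frac12+2\delta$. ∎

## 4 Random Blow-ups

### 4.1 Two Lemmas

Fix an integer $g\ge4$, and put $\delta=1/g$ and $d=6g^4$. Let $H$ be any fixed digraph without loops, with positive arc weights $\omega$ satisfying $|\omega|=1$.

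A *random blow-up* of $H$ replaces each vertex $s$ by a class $V_s$. For each arc $(s,s')$, every pair in $V_s\times V_{s'}$ independently becomes an arc, called a *copy* of $(s,s')$, with probability

$$p_{ss'}=\min\{1,\ d/\min(|V_s|,|V_{s'}|)\}.$$

Let $\mu_{ss'}=p_{ss'}|V_s||V_{s'}|$ be the expected number of copies. Each copy receives the weight $\omega_{ss'}/\mu_{ss'}$, and we call the resulting weight vector $w$.

**Lemma 5.** *Suppose that each class either has size 1 or has size tending to infinity. With probability tending to 1, every arc $(s,s')$ has between $(1-\delta)\mu_{ss'}$ and $(1+\delta)\mu_{ss'}$ copies, and $\mathrm{opt}(w)\le\mathrm{opt}(\omega)+3\delta$.*

*Proof.* For an ordering of the blow-up, let $\rho_{ss'}$ be the fraction of the pairs in $V_s\times V_{s'}$ that are forward. Choosing a uniform representative of each class shows that $\sum\omega_{ss'}\rho_{ss'}\le\mathrm{opt}(\omega)$. For the second assertion it therefore suffices to show that, in every ordering, at most $(\rho_{ss'}+3\delta)\mu_{ss'}$ copies of $(s,s')$ are forward.

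Fix the arc and drop the subscripts. If $p=1$ there is nothing to prove. Otherwise $\mu=d\nu$, where $\nu=\max(|V_s|,|V_{s'}|)\to\infty$. For $X\subseteq V_s$ and $Y\subseteq V_{s'}$, the number of copies in $X\times Y$ is binomial with mean $p|X||Y|\le\mu$. By the Chernoff bound, it deviates from its mean by more than $\delta^2\mu$ with probability at most $2e^{-\delta^4\mu/3}=2e^{-2\nu}$. There are at most $4^\nu$ pairs $X,Y$, so we may assume that no such deviation occurs. This gives the assertion on the number of copies.

Given an ordering, cut $V_s$ into consecutive nonempty groups $X_1,\dots,X_g$ of size at most $2\delta|V_s|$. Let $Y_i$ consist of the vertices of $V_{s'}$ that follow the first vertex of $X_i$. The sets $X_i\times Y_i$ cover all forward pairs. A vertex of $V_{s'}$ belongs to backward pairs of $X_i\times Y_i$ for at most one $i$, so

$$\sum_i|X_i||Y_i|\le(\rho+2\delta)|V_s||V_{s'}|.$$

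The number of forward copies is thus at most $(\rho+2\delta)\mu+g\delta^2\mu=(\rho+3\delta)\mu$. ∎

In the next lemma, cycles and forests refer to the underlying undirected multigraph, in which two opposite arcs form a cycle of length 2. A cycle is *short* if its length is at most $g$.

**Lemma 6.** *Consider a random digraph on at most $n$ vertices whose arcs appear independently, each with probability at most $\Delta/n$, where $\Delta\ge1$.*

*(a) The expected number of short cycles is at most $g(2\Delta)^g$.*

*(b) Suppose that $\Delta^2(m/n)^{1/g}\to0$. With probability tending to 1, the following holds for all weights $a\ge0$ on its arcs. If the support of $a$ meets at most $m$ vertices and contains no short cycle, then it contains a forest $F$ with $a(F)\ge(1-2\delta)|a|$.*

*Proof.* The expected number of cycles of length $l$ is at most $n^l(2\Delta/n)^l$, which gives (a).

For (b), let $\zeta=e^3\Delta^2(m/n)^{1/g}$, and assume that $\zeta<1$. For $1\le v\le m$, put $\kappa=\lceil(1+\delta)v\rceil$. Since $ev\Delta/n\le\zeta<1$, the probability that some $v$ vertices span at least $\kappa$ arcs is at most

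$$\binom nv\binom{v^2}{\kappa}\Big(\frac\Delta n\Big)^{\kappa}\le\Big(\frac{en}v\Big)^v\Big(\frac{ev\Delta}n\Big)^{(1+\delta)v}\le\zeta^v.$$

The sum over $v$ tends to 0. We may therefore assume that any $v\le m$ vertices span fewer than $(1+\delta)v$ arcs.

Consider a connected subgraph of the support of $a$, with $v$ vertices and $f$ arcs. Either it is a tree, or $v>g$ and

$$v-1\ge(1-\delta)v\ge\frac{1-\delta}{1+\delta}f\ge(1-2\delta)f.$$

Hence a spanning forest of any subset of the support keeps at least a $1-2\delta$ fraction of that subset. The greedy algorithm, scanning arcs by decreasing weight, produces a forest $F$ that contains a spanning forest of $\{e:a_e\ge\theta\}$ for every $\theta>0$. Integrating over $\theta$ gives (b). ∎

### 4.2 Proof of Theorem 1

Choose $g$ so that $\delta=1/g\le\varepsilon/10$, and take the template of Proposition 3 for this $\delta$. Implied constants below depend only on $\varepsilon$. Set

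$$\beta_l=\varepsilon(5g)^{-l}\quad(0\le l\le k),\qquad c=\beta_k .$$

Form the random blow-up in which each vertex of $U_i$ has a class of size $n_i=\lfloor n^{1-\beta_i}\rfloor$. Its vertices inherit their layers and their values $\varphi_{l,r}$ from the template. It has $o(n)$ vertices, and we add isolated vertices at the end to reach $n$.

For $0\le l<k$, the subgraph induced by the layers beyond $l$ has arc probabilities at most $\Delta_l/n$, where $\Delta_l=dn/n_{l+1}=O(n^{\beta_{l+1}})$. Put $m_l=n^{1-\beta_l/2}$. Then

$$\Delta_l^2(m_l/n)^{1/g}=O\big(n^{-\beta_l/(10g)}\big)\to0,$$

so Lemma 6(b) applies to this subgraph with $m=m_l$. By Lemma 6(a), the whole blow-up has $O(n^{\varepsilon/5})$ short cycles in expectation.

Fix an outcome that has at most $n^{1/4}$ short cycles and satisfies the conclusions of Lemma 5 and of these $k$ applications of Lemma 6(b). Delete one arc from every short cycle, and call the result $D=(V,A)$.

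Each arc has weight at most $1/n_1\le n^{-1/2}$, so the deleted weight is $o(1)$. The remaining weights satisfy $|w|\ge1-2\delta$ and

$$\mathrm{opt}(w)\le\tfrac12+5\delta\le(\tfrac12+10\delta)|w|.$$

This proves (a).

For (b), let $a\ne0$ be supported on $A$, and let its support meet $v$ vertices. Put $m_k=n$, and let $l$ be the smallest index with $v\le m_l$.

If $l=0$, the support contains a forest of weight at least $(1-2\delta)|a|$. A forest is acyclic, so we are done. This covers all $a$ with $v\le n^{1-\varepsilon}$.

Suppose now that $l\ge1$ and that $a$ has spread at most $n^c$. Partition the support of $a$ according to the layers $i<j$ joined by an arc:

$$A_0:\ j<l,\qquad A_1:\ i\le l\le j,\qquad A_2:\ l<i .$$

By Lemma 5, a template arc between layers $i<j$ has at most $2dn_j$ copies. Hence $|A_0|=O(n^{1-\beta_{l-1}})$. By the minimality of $l$, the support has at least $v/2>\frac12n^{1-\beta_{l-1}/2}$ arcs. Since $\beta_{l-1}\ge5gc$, for large $n$ and uniformly in $a$,

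$$\frac{a(A_0)}{|a|}=O\big(n^{c-\beta_{l-1}/2}\big)\le\delta .$$

The set $A_2$ lies in the layers beyond $l$ and meets at most $m_l$ vertices. It therefore contains a forest $F$ with $a(F)\ge(1-2\delta)a(A_2)$. (If $l=k$, then $A_2$ is empty.) Fix an ordering in which all arcs of $F$ are forward.

Choose $r$ uniformly from $\{1,\dots,R\}$. Sort the vertices by increasing $\varphi_{l,r}$, and break ties by the fixed ordering. By (1), each arc of $A_1$ is forward with probability at least $1-3\delta$. Also by (1), the ends of each arc of $F$ are tied with probability at least $1-3\delta$, and that arc is then forward. Consequently

$$\mathrm{opt}(a)\ge(1-3\delta)\big(a(A_1)+a(F)\big)\ge(1-3\delta)(1-2\delta)(1-\delta)|a|\ge(1-\varepsilon)|a|. \qquad∎$$

## 5 Larger Coefficients

We now show that the range $M=n^{o(1)}$ in Corollary 2 cannot be enlarged, and that the gap disappears when $M$ passes the order of $n$.

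### 5.1 Upper Bounds

We use the uniform law of large numbers in the following form [Ve18, Th. 8.3.23]. For a set system of VC dimension at most $\nu$ and $K$ independent samples, the expected largest difference between the empirical and the true measure of a set is at most $C_0\sqrt{\nu/K}$, where $C_0$ is an absolute constant.

The sets of forward arcs of the orderings of $\nu$ vertices have VC dimension less than $\nu$. Indeed, any $\nu$ arcs contain an undirected cycle, and no ordering increases all the way around a cycle.

**Lemma 7.** *There is an absolute constant $C$ with the following property. Let $a\ge0$ be a real vector with $|a|\le1$ and entries at most $\beta$, whose support meets at most $\nu$ vertices. Then every $x\in P_M$ satisfies*

$$ax\le\mathrm{opt}(a)+C\sqrt{\nu\beta/M}+1/M .$$

*Proof.* Assume that $a\ne0$, and let $K=\lfloor M|a|/(2\beta)\rfloor$. If $K=0$, then $ax\le|a|\le\sqrt{|a|}\le\sqrt{2\beta/M}$.

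Otherwise $K\ge M|a|/(4\beta)$. Sample $K$ arcs independently from the distribution $a/|a|$, and let $Y_e$ count the occurrences of $e$. Its mean $\mu_e=Ka_e/|a|$ is at most $M/2$, and its variance is at most $\mu_e$. Put $Y'_e=\min(Y_e,M)$. Then

$$Y_e-Y_e'\le\frac{(Y_e-\mu_e)^2}{4(M-\mu_e)}\le\frac{(Y_e-\mu_e)^2}{2M},$$

so $\mathbb E|Y-Y'|\le K/(2M)$. Since $x\in P_M$, we have $Y'x\le\mathrm{opt}(Y')\le\mathrm{opt}(Y)$. Therefore

$$\frac K{|a|}\,ax=\mathbb E[Yx]\le\mathbb E\,\mathrm{opt}(Y)+\frac K{2M}\le\frac K{|a|}\mathrm{opt}(a)+C_0\sqrt{\nu K}+\frac K{2M}.$$

Multiplying by $|a|/K$ proves the lemma. ∎

**Theorem 8.** *We have $t_M(n)\le1+O(\sqrt{n/M})$. Moreover, if $\alpha\in(0,1]$ is fixed and $M\ge n^\alpha$, then $t_M(n)\le2-\alpha^2/200$ for all sufficiently large $n$.*

*Proof.* Let $x\in P_M$, and let $w\ge0$ satisfy $|w|=1$. Since $\mathrm{opt}(w)\ge1/2$, the first assertion is Lemma 7 with $\nu=n$ and $\beta=1$.

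For the second, let $\mathrm{adv}(a)$ be the maximum, over all orderings, of half the difference between the forward and the backward weight of a real vector $a$. Orderings can be reversed, so this is a seminorm. For $a\ge0$ it equals $\mathrm{opt}(a)-|a|/2$. Put $\gamma=\mathrm{adv}(w)$.

Let $w[S]$ be the restriction of $w$ to the arcs inside a vertex set $S$. Then $\mathrm{adv}(w[S])\le\gamma$. To see this, take a best ordering of $S$, and place the other vertices either after $S$ in some order or before $S$ in the reverse order. Each arc not inside $S$ is forward in exactly one of these two orderings.

Let $\lambda=n^{\alpha/2}$ and $h=\lceil4/\alpha\rceil\le5/\alpha$. For $1\le i\le h$, let $S_i$ consist of the vertices whose incident arcs have total weight in $(\lambda^{-i},\lambda^{1-i}]$. Since $\lambda^{-h}\le n^{-2}$, the arcs meeting the remaining vertices have total weight at most $1/n$.

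For $i\le j$, let $w^{ij}$ be the restriction of $w$ to the arcs with one end in $S_i$ and the other in $S_j$. Then $w^{ii}=w[S_i]$, and for $i<j$,

$$w^{ij}=w[S_i\cup S_j]-w[S_i]-w[S_j].$$

Thus $\mathrm{adv}(w^{ij})\le3\gamma$. The entries of $w^{ij}$ are at most $\lambda^{1-j}$, and $|S_i\cup S_j|\le2\lambda^j$. Lemma 7 gives

$$w^{ij}x\le\tfrac12|w^{ij}|+3\gamma+O(n^{-\alpha/4}).$$

Summing over $i\le j$, we get $wx\le\frac12+3h^2\gamma+o(1)$.

Put $\gamma_0=1/(15h^2)$. If $\gamma\le\gamma_0$, then $wx\le3/4$ for large $n$, and so $wx/\mathrm{opt}(w)\le3/2$. Otherwise

$$\frac{wx}{\mathrm{opt}(w)}\le\frac1{\frac12+\gamma_0}\le2-2\gamma_0\le2-\frac{\alpha^2}{200}. \qquad∎$$

Together with Corollary 2, this shows that $t_M(n)\to2$ if and only if $\log M/\log n\to0$.

### 5.2 Sublinear Coefficients

**Theorem 9.** *If $M=o(n)$, then $t_M(n)\ge15/14-o(1)$.*

*Proof.* The 3-fence has vertices $u_i,v_i$ for $i=1,2,3$, three *pales* $(u_i,v_i)$, and six *pickets* $(v_i,u_j)$ with $i\ne j$. Any two pales lie on a dicycle of length 4, and no arc lies on all three of these dicycles. Hence an acyclic subgraph has at most 7 of the 9 arcs. For $\{i,j,l\}=\{1,2,3\}$, the ordering $\tau_i=\langle v_j,v_l,u_i,v_i,u_j,u_l\rangle$ makes the $i$th pale and all pickets forward.

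Fix $g\ge4$ and $\delta=1/g$, and give each arc the weight $1/9$. Take a random blow-up in which $u_1$ and $v_1$ have classes of size 1 and the other four classes have size $\lfloor(n-2)/4\rfloor$. Let $W$ be the union of the four large classes. Lemma 6 applies to the subgraph on $W$, with $\Delta=O(1)$ and $m=2M/\delta=o(n)$.

Fix an outcome satisfying Lemmas 5 and 6(b) with at most $\sqrt n$ short cycles inside $W$, and delete one arc from each of these cycles. The deleted weight is $o(1)$. Let $x$ equal $1/2$ on the remaining copies of pales, 1 on the remaining copies of pickets, and 0 elsewhere. Then

$$wx\ge(1-\delta)\tfrac{15}{18}-o(1),\qquad \mathrm{opt}(w)\le\tfrac79+3\delta .$$

Since $\delta$ can be taken arbitrarily small, it suffices to show that $(1-2\delta)x\in P_M$. Let $a$ have entries in $\{0,\dots,M\}$. We may assume that it vanishes wherever $x$ does.

Suppose first that $|a|\ge M/\delta$. Then $ax\ge M/(2\delta)$, so the single arc $(u_1,v_1)$ contributes at most $M/2\le\delta\,ax$. Order the classes by $\tau_2$ or by $\tau_3$, with equal probability. Every other arc $e$ is forward with probability at least $x_e$, and so $\mathrm{opt}(a)\ge(1-\delta)ax$.

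Suppose next that $|a|<M/\delta$. Then the support of $a$ meets at most $m$ vertices. Apply Lemma 6(b) to the weights $a_ex_e$ inside $W$, obtaining a forest $F$. With equal probability, use one of two orderings. The first orders the classes by $\tau_1$. The second puts $v_1$ first and $u_1$ last, and orders $W$ so that $F$ is forward. Every arc $e$ that lies in $F$ or meets $\{u_1,v_1\}$ is forward with probability at least $x_e$. Hence $\mathrm{opt}(a)\ge(1-2\delta)ax$. ∎

## 6 Stronger Relaxations

A cutting-plane method can create large coefficients from small ones. The lower bound survives many rounds of this. Recall that the *Chvátal–Gomory closure* of a relaxation $S$ is defined by the inequalities $ax\le\lfloor\max\{ay:y\in S\}\rfloor$ for all integer vectors $a$. The argument below is of a standard kind; compare [CCH89, ST10].

**Proposition 10.** *Let $Q$ be as in Corollary 2. After at most $\frac\varepsilon2n^{1-\varepsilon}$ rounds of Chvátal–Gomory closure, the gap of $Q$ is still at least $2-8\varepsilon$.*

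*Proof.* Let $s=n^{1-\varepsilon}/2$ and $B(\theta)=\{x:0\le x\le\theta\chi^A\}$. Then $B(1-\varepsilon)\subseteq Q$. Suppose that $S$ contains both $P_{AC}$ and $B(\theta)$, where $1/s\le\theta\le1-\varepsilon$. We claim that its closure contains $B(\theta-1/s)$.

For an integer vector $a$, let $a'$ be its positive part restricted to $A$, and let $b$ be the rounded right-hand side. The maximum of $ax$ over $B(\theta-1/s)$ is $(\theta-1/s)|a'|$. If $|a'|\le s$, the support of $a'$ meets at most $n^{1-\varepsilon}$ vertices. Since $\mathrm{opt}(a')$ is an integer, Theorem 1(b) gives $b\ge\mathrm{opt}(a')\ge\theta|a'|$. If $|a'|>s$, then $b\ge\theta|a'|-1\ge(\theta-1/s)|a'|$. This proves the claim.

The point $(1-2\varepsilon)\chi^A$ therefore survives $\lfloor\varepsilon s\rfloor$ rounds, and the gap is at least $(1-2\varepsilon)/(\frac12+\varepsilon)\ge2-8\varepsilon$. ∎

Theorem 1 also applies to the complementary minimization problem. For $F\subseteq A$, let $\mathrm{fas}(F)$ be the least number of arcs whose removal makes $F$ acyclic. The constant vector $y=\varepsilon$ on $A$ satisfies all the inequalities $y(F)\ge\mathrm{fas}(F)$, while every feedback arc set of $D$ has weight at least $(\frac12-\varepsilon)|w|$. So the rank inequalities leave an unbounded integrality gap for the weighted feedback arc set problem.

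Two questions remain open. The first concerns the equations $x_{uv}+x_{vu}=1$, which hold on the linear ordering polytope but not on $P_{AC}$. Imposing them on $P_M$ preserves the upper bounds of Theorem 8. The points used in our lower bounds, however, vanish on most pairs of vertices, and we do not know whether the rank inequalities together with these equations have a gap bounded away from 2. The second is the true gap for $M=n^\alpha$. Its distance from 2 is at least $\alpha^2/200$ and tends to 0 with $\alpha$, but the rate supplied by Theorem 1 is extremely slow.
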